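\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}

\title{Guaranteeing Stable Matchings with Aligned Workers\\ and Arbitrary Firm Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider many-to-one matching markets in which each firm hires at most one team from a given list, and every agent may care about the whole team. Iwase, Rastegari, Stein, and Gerding proved that a stable matching exists if the workers agree with a common ranking (Transitive Alignment) and all teams of each firm contain a fixed anchor worker. We replace the anchor by an exact condition, \emph{Even Switching}. Join two firm--team pairs when they share an agent. The condition says that no chordless odd cycle involving at least two firms has an edge between disjoint teams of the same firm. We prove that the lists admit a stable matching for all firm preferences and all transitively aligned worker preferences if and only if Even Switching holds. Sufficiency follows from a broader theorem, which needs alignment only on the edges of chordless odd cycles and also contains the existence theorem for normal hypergraphs. Under Even Switching and Transitive Alignment, a stable matching can be found in polynomial time if the lists are explicit and boundedly many firms have two disjoint teams. Without that bound the search is PPAD-hard, even with at most two teams per firm.
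\end{abstract}

\section{Introduction}

Many assignment problems allocate resources that are useful only together. A vehicle needs a whole route, a service request needs a whole chain of servers, and an employer may need a whole team. We model these problems as many-to-one matching between \emph{firms} and \emph{workers}. The classical existence theorems assume that workers are substitutes \citep{gs,kc,hm}. With complementarities and peer effects, a market may have no stable matching.

One remedy is to restrict preferences. If all agents follow one ranking, repeatedly forming the best remaining coalition gives a stable outcome \citep{fs,bks}, and \citet{pycia} obtains existence from pairwise alignment on rich preference domains. Another remedy is to restrict the feasible coalitions. The families that guarantee a nonempty core for unrestricted preferences are the normal hypergraphs \citep{bgv}, a result closely related to the existence of kernels in perfect graphs \citep{bg,ah}. For two-sided markets, \citet{huang1} proves existence for balanced hypergraphs, and \citet{huang2} gives a more general concavity condition on the preference profile.

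The work closest to ours, by \citet{irsg}, combines the two remedies. Its workers follow a common \emph{metaranking}, a condition called Transitive Alignment (TA), while its firms have arbitrary preferences. The main theorem states that a stable matching exists if, in addition, each firm has an \emph{anchor worker} who belongs to all its feasible coalitions. The proof uses a potential function for a proposal algorithm, CDAR. The authors show that the anchor cannot simply be dropped, and also that their conditions are not necessary.

The anchor is a strong requirement. It excludes a vehicle with two depots, and even a marriage market. It also makes the firms' preferences irrelevant to existence. A firm cannot change its coalition without the consent of its anchor, so the greedy matching for the metaranking is stable whatever the firms want. The difficulty of misalignment appears when a firm can move between two \emph{disjoint} coalitions. We call such a pair a \emph{switch}.

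In this paper we determine exactly which switches are harmless. The answer is a parity condition on the graph of conflicts between allocations. Our proof applies Scarf's lemma to all facets of the matching polytope, an idea of \citet{kp}. Their kernel theorem needs the preferences to be acyclic on the support of every facet, which can fail in our markets (Example~\ref{ex:seven}). We overcome this with an exchange lemma for facets. When no firm has three coalitions, that lemma follows from polyhedral results on odd pairs and odd induced cycles by \citet{wlr} and \citet{lw}. The extension needed here disregards the triangles formed by the options of a single firm.

\paragraph{Contributions.}
\begin{itemize}
\item We characterize the feasible coalitions that guarantee a stable matching for all firm utilities and all worker utilities satisfying TA (Theorem~\ref{thm:char}). Whenever the guarantee fails, a single misaligned firm suffices to break it.
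\item We prove existence under \emph{Odd Alignment} (Theorem~\ref{thm:odd}). This condition needs neither anchors nor TA, and it covers the anchor theorem, common rankings, and normal hypergraphs.
\item Under Even Switching and TA, we find a stable matching with at most $(n+1)^k$ greedy passes over the $n$ explicitly listed allocations, where $k$ firms have a switch (Theorem~\ref{thm:alg}).
\item Adapting a construction of \citet{csaji}, we show that under the same two conditions the search is PPAD-hard when $k$ is unbounded (Theorem~\ref{thm:ppad}). Testing Even Switching is coNP-complete (Proposition~\ref{prop:conp}).
\end{itemize}

\section{Model}

We use the model of \citet{irsg}, with matchings written as sets of allocations.

\subsection{Agents, Coalitions, and Utilities}

The \emph{agents} are a finite set $\mc F$ of firms and a finite set $\mc W$ of workers. Each firm $f$ has a family $\mc C_f$ of nonempty subsets of $\mc W$, its \emph{feasible coalitions}. We call $(\mc C_f)_{f\in\mc F}$ the \emph{structure} of the market. An \emph{allocation} is a pair $x=(f,C)$ with $C\in\mc C_f$, and its agents are $f$ and the members of $C$. Let $\mc A$ be the set of allocations, let $n=|\mc A|$, and let $\mc A_i$ be the set of allocations containing agent $i$.

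Agent $i$ has a utility $u_i(x)>0$ for each $x\in\mc A_i$, and gets $0$ when unmatched. Ties are allowed. In the notation of \citet{irsg}, $u_f(f,C)=U_f(C)$ and $u_w(f,C)=V_w(f,C)$. An \emph{instance} is a structure together with utilities.

\subsection{Matching}

\begin{definition}[Conflict graph and matching]
The \emph{conflict graph} $G$ has vertex set $\mc A$. Two distinct allocations are adjacent if they share an agent, whether a firm or a worker. A \emph{matching} is an independent set $\mu$ of $G$.
\end{definition}

The payoff $\pi_i(\mu)$ is $u_i(x)$ if $\mu\cap\mc A_i=\{x\}$, and $0$ if $\mu\cap\mc A_i=\emptyset$.

\subsection{Stability and Blocking Pairs}

\begin{definition}[Stability]
An allocation $z$ \emph{blocks} $\mu$ if $u_i(z)>\pi_i(\mu)$ for every agent $i$ of $z$. A matching is \emph{stable} if no allocation blocks it.
\end{definition}

Write $x\rhd y$, and say that $x$ \emph{improves on} $y$, if $x$ and $y$ are adjacent and all their common agents strictly prefer $x$. Members of $\mu$ never block $\mu$. Since utilities are positive,
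\begin{equation}\label{eq:block}
z\notin\mu\text{ blocks }\mu\iff z\rhd y\text{ for every neighbor }y\text{ of }z\text{ in }\mu .
\end{equation}

\subsection{Even Switching Assumption}

\begin{definition}[Exposed edges and switches]
An \emph{odd conflict cycle} is a chordless cycle of $G$ of odd length, possibly a triangle, whose allocations do not all belong to one firm. An edge of $G$ is \emph{exposed} if it lies on an odd conflict cycle. A \emph{switch} is an edge between $(f,C)$ and $(f,C')$ with $C\cap C'=\emptyset$.
\end{definition}

\begin{assumption}[Even Switching (ES)]
No switch is exposed.
\end{assumption}

ES depends only on the structure. An anchored structure satisfies it because it has no switches at all.

\begin{example}[ES fails]\label{ex:triangle}
In Example~1 of \citet{irsg}, which satisfies TA and has no stable matching, the allocations are $(A,\{a,c\})$, $(B,\{a\})$, and $(B,\{b,c\})$. They form a triangle involving two firms, and the last two form a switch.
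\end{example}

\begin{example}[ES holds, no anchor]\label{ex:seven}
Take allocations $x_0,\dots,x_6$, where distinct $x_i,x_j$ are to be adjacent unless $i-j\equiv\pm1\pmod 7$. One firm $f$ owns $x_0,x_3,x_5$, and each other allocation has its own firm. For each adjacent pair other than $\{x_0,x_3\}$, create a worker who belongs to just those two coalitions. Then $x_0x_3$ is the only switch, and $f$ has no anchor. The only chordless odd cycles in the complement of a $7$-cycle are triangles. The only triangle through the switch is $x_0x_3x_5$, which belongs to $f$. Hence ES holds.
\end{example}

\begin{remark}
\citet[Remark~1]{irsg} observe that dummy workers can supply any structure with anchors. A dummy worker can veto a switch, however, so a stable matching of the enlarged instance need not be stable in the original one. Example~\ref{ex:triangle} shows this.
\end{remark}

ES also holds in markets with several depots or data centers, as follows. Suppose that the workers are partitioned into \emph{regions}, that every feasible coalition lies in one region, and that any two coalitions of the same firm in the same region intersect. The \emph{service graph} joins each firm to the regions in which it has a coalition. A region is \emph{exclusive} if any two allocations in it share a worker.

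\begin{proposition}\label{prop:regions}
Such a structure satisfies ES if every region on a cycle of the service graph is exclusive.
\end{proposition}

The proof is in Appendix~\ref{app:regions}. Anchored structures are covered by taking one region, and marriage markets by making each worker a region.

\subsection{Alignment and Stability Conditions}

\begin{definition}[Transitive Alignment; \citealp{irsg}]
The workers satisfy TA if there is a weak order $\succeq_\chi$ on $\mc A$, the \emph{metaranking}, such that $u_w(x)\ge u_w(y)\iff x\succeq_\chi y$ for every worker $w$ and all $x,y\in\mc A_w$.
\end{definition}

Our main result shows that ES is the weakest condition on the structure that can replace the anchor.

\begin{theorem}[Characterization]\label{thm:char}
For every structure, the following are equivalent.
\begin{enumerate}
\item[(a)] ES holds.
\item[(b)] A stable matching exists for all firm utilities and all worker utilities satisfying TA.
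\item[(c)] A stable matching exists whenever all agents, except possibly one firm, evaluate allocations by the same injective function.
\end{enumerate}
\end{theorem}

The theorem concerns the guarantee over all these utilities. An individual instance can have a stable matching although ES fails.

We derive sufficiency from a condition on individual instances. Let $P\subseteq\mathbb R^{\mc A}$ be the convex hull of the indicator vectors $\one_\mu$ of the matchings. This polytope is full-dimensional and down-closed in the nonnegative orthant, so
\begin{equation}\label{eq:P}
P=\{p\ge0: a\cdot p\le1\text{ for all }a\in\mc R\},
\end{equation}
where $\mc R$ is a finite set of nonnegative vectors, each defining a facet. Write $S(a)$ for the support of $a$, and $a(X)=\sum_{x\in X}a(x)$. We call $a\in\mc R$ an \emph{agent facet} if $a=\one_{\mc A_i}$ for some agent $i$, and a \emph{composite facet} otherwise. The hypergraph of allocations is normal exactly when there is no composite facet \citep{lovasz}.

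\begin{definition}[Odd Alignment (OA)]
An \emph{exposed improvement cycle} is a sequence $x_1\rhd x_2\rhd\dots\rhd x_r\rhd x_1$ in which every step uses an exposed edge. An instance satisfies OA if no such cycle lies within the support of a composite facet. In particular, OA holds if there is no exposed improvement cycle.
\end{definition}

\begin{theorem}[Existence]\label{thm:odd}
Every instance satisfying OA has a stable matching.
\end{theorem}

OA holds if all agents follow one ranking, since $\rhd$ is then acyclic. It holds for all utilities on a normal structure, since there is no composite facet. It also holds on \emph{any} structure if the workers satisfy TA and the firms follow the metaranking on their exposed switches. Indeed, every improvement along an exposed edge is then a strict rise in the metaranking.

Example~\ref{ex:seven} lies outside the earlier results. The seven matchings $\{x_i,x_{i+1}\}$ have linearly independent indicator vectors, so $\sum_i p(x_i)\le2$ defines a composite facet and the structure is not normal. If $x_3\succ_\chi x_1\succ_\chi x_4\succ_\chi x_0$ and $f$ prefers $x_0$ to $x_3$, then $x_3\rhd x_1\rhd x_4\rhd x_0\rhd x_3$ is a cycle in the support of this facet. Thus the acyclicity hypothesis of \citet{kp} fails. The switch also lies on a triangle, so the result of \citet{lw} does not allow it to be disregarded.

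\section{Existence}

We use Scarf's lemma in its standard polyhedral form.

\begin{lemma}[\citealp{scarf}; see \citealp{af}]\label{lem:scarf}
Let $\mc R$ be a finite set of nonnegative vectors whose supports cover $\mc A$, and let $>_a$ be a strict linear order on $S(a)$ for each $a\in\mc R$. Then $\{p\ge0:a\cdot p\le1\text{ for all }a\in\mc R\}$ has an extreme point $p$ with the following property. For each $z\in\mc A$ there is $a\in\mc R$ such that $z\in S(a)$, $a\cdot p=1$, and $y\ge_a z$ for every $y\in S(a)$ with $p(y)>0$.
\end{lemma}

A composite facet belongs to no agent, so a high rank in its order does not by itself stop anyone from blocking. The next lemma supplies the missing link: a composite facet can exclude an allocation only through an exposed edge. It holds for every structure.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $a$ be a composite facet, $\mu$ a matching, and $z\notin\mu$. If $a(\mu)+a(z)>1$, then an exposed edge joins $z$ to a member of $\mu$.
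\end{lemma}

\begin{proof}[Proof sketch]
Take a counterexample in which $z$ has the fewest neighbors in $\mu$. Choose an agent shared by $z$ and one of these neighbors, using the firm of $z$ if possible. Since $a$ is composite, some matching $\mu'$ with $a(\mu')=1$ leaves this agent unmatched. A path from $z$ to one of its neighbors in $\mu$, alternating between $\mu'$ and $\mu$, would yield an odd conflict cycle. So there is no such path, and exchanging the alternating component of $z$ gives a smaller counterexample. Appendix~\ref{app:exchange} contains the full proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
For each agent facet $a$, fix an agent $i$ with $a=\one_{\mc A_i}$, and let $>_a$ order $\mc A_i$ by $u_i$, breaking ties arbitrarily. For each composite facet $a$, choose a linear order on $S(a)$ such that $x>_a y$ whenever $x\rhd y$ and $xy$ is exposed. OA says that such an order exists.

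Since $P$ is bounded, the supports in \eqref{eq:P} cover $\mc A$. Lemma~\ref{lem:scarf} gives an extreme point of $P$, which is $\one_\mu$ for a matching $\mu$. Let $z\notin\mu$, and let $a$ be the facet that the lemma provides for $z$. Then $a(z)>0$, $a(\mu)=1$, and $y>_a z$ for all $y\in\mu\cap S(a)$.

If $a$ is the facet of agent $i$, then $\mu$ contains some $y\in\mc A_i$, and $u_i(y)\ge u_i(z)$. So $z$ does not block. If $a$ is composite, apply Lemma~\ref{lem:exchange} to the matching $\mu\cap S(a)$. It gives $y\in\mu\cap S(a)$ with $zy$ exposed. Since $y>_a z$, we cannot have $z\rhd y$. By \eqref{eq:block}, $z$ does not block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a)$\Rightarrow$(b). Under ES, the ends of every exposed edge share a worker. Under TA, $x\rhd y$ on such an edge therefore implies $x\succ_\chi y$. So there is no exposed improvement cycle, and Theorem~\ref{thm:odd} applies.

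(b)$\Rightarrow$(c). Workers who use the same function satisfy TA.

(c)$\Rightarrow$(a). Suppose that $x_1,\dots,x_r$ is an odd conflict cycle and that $x_rx_1$ is a switch of firm $f$. No other $x_j$ belongs to $f$. For $r=3$ this holds because the cycle involves two firms, and for $r\ge5$ because the cycle contains no triangle.

Choose an injective $g:\mc A\to\mathbb R_{>0}$ with $g(x_r)>\dots>g(x_1)>g(y)$ for all $y$ off the cycle. Let every agent use $g$, with the single exception $u_f(x_1)=g(x_r)+1$. For $1\le j<r$, firm $f$ is not common to $x_j$ and $x_{j+1}$, so $x_{j+1}\rhd x_j$. The only agent common to $x_1$ and $x_r$ is $f$, so $x_1\rhd x_r$. Moreover, every $x_j$ improves on all its neighbors off the cycle.

Let $\mu$ be any matching. Since $r$ is odd, some two consecutive allocations $x_j,x_{j+1}$ are both outside $\mu$, with indices modulo $r$. The cycle is chordless, so every neighbor of $x_j$ in $\mu$ is either $x_{j-1}$ or lies off the cycle. By \eqref{eq:block}, $x_j$ blocks $\mu$. Hence (c) fails.
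\end{proof}

\section{Algorithm}

The polytope $P$ can have exponentially many facets, so we do not compute with it. Throughout this section the feasible coalitions are listed explicitly. This differs from CDAR, which can also work with implicitly described coalitions.

\subsection{Algorithm}

Let $\mc F^*$ be the set of firms that have a switch, let $k=|\mc F^*|$, and let $\mc A^*$ be the set of their allocations. Let $\succ$ be a linear order obtained by breaking the ties of a metaranking. Under TA, such an order is found in polynomial time by topologically sorting the workers' strict comparisons and is all that we need: we use only that $u_w(x)>u_w(y)$ implies $x\succ y$.

Algorithm~\ref{alg:gg} guesses the allocations of $\mc F^*$ and completes each guess greedily. For anchored structures $k=0$, and it reduces to a single pass of the greedy procedure of \citet{fs}.

\begin{algorithm}[h]
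\caption{Guess and Greedy}\label{alg:gg}
\begin{algorithmic}[1]
\For{each matching $\mu_0\subseteq\mc A^*$}
  \State $\mu\gets\mu_0$
  \For{$z\in\mc A\setminus\mc A^*$ in decreasing order of $\succ$}
    \If{$z$ has no neighbor $y\in\mu$ with $y\succ z$}
      \State $\mu\gets\mu\cup\{z\}$
    \EndIf
  \EndFor
  \If{$\mu$ is a stable matching}
    \State \Return $\mu$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Termination and Stability}

\begin{theorem}[Correctness]\label{thm:alg}
Under ES and TA, Algorithm~\ref{alg:gg} returns a stable matching after at most $\prod_{f\in\mc F^*}(|\mc C_f|+1)\le(n+1)^k$ passes, each taking polynomial time.
\end{theorem}

\begin{proof}
The bound counts the guesses, and any output is stable. It remains to show that some guess succeeds. Modify the instance so that all agents outside $\mc F^*$ use one positive utility function representing $\succ$. ES and TA hold in the modified instance, so by Theorem~\ref{thm:char} it has a stable matching $\mu^*$.

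Every improvement $x\rhd y$ of the original instance is an improvement of the modified one. If $x$ and $y$ share a worker, then $x\succ y$, so every common agent still prefers $x$. Otherwise $xy$ is a switch, and its only common agent is a firm in $\mc F^*$, whose utility is unchanged. By \eqref{eq:block}, $\mu^*$ is therefore stable in the original instance as well.

Now let $z\notin\mc A^*$. All agents of $z$ follow $\succ$ in the modified instance. Hence $z\in\mu^*$ if and only if $z$ has no neighbor $y\in\mu^*$ with $y\succ z$. By induction along $\succ$, the pass with $\mu_0=\mu^*\cap\mc A^*$ produces $\mu^*$.
\end{proof}

\subsection{Computational Complexity}

The running time is polynomial for each fixed $k$. Unless all problems in PPAD can be solved in polynomial time, it cannot be made polynomial for unbounded $k$.

\begin{theorem}[Hardness of search]\label{thm:ppad}
Finding a stable matching in an instance satisfying ES and TA is PPAD-hard. This holds even if each firm has at most two feasible coalitions and each worker belongs to exactly two allocations.
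\end{theorem}

The proof, in Appendix~\ref{app:ppad}, follows the strategy of \citet{csaji} for unimodular hypergraphs. The dual-rail encoding and the idea of breaking ties with two coupled marriage markets are his. What we add is that the construction can be arranged so that the workers share one ranking and no switch is exposed.

Theorem~\ref{thm:ppad} also explains why our existence proof uses a fixed-point argument. Suppose that an algorithm like CDAR solved the whole class, with states of polynomial size and with both its steps and a strictly increasing integer potential computable in polynomial time. Then PPAD would be contained in PLS.

Finally, no efficiently testable condition is equivalent to ES unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:conp}
Deciding whether a structure satisfies ES is coNP-complete, even if one firm has two feasible coalitions and all others have one.
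\end{proposition}

\begin{proof}
An odd conflict cycle through a switch certifies failure. For hardness, it is NP-complete to decide whether a graph $\Gamma$ has a chordless path of even length between two given nonadjacent vertices $s,t$ \citep{bienstock}. Take the vertices and edges of $\Gamma$ as workers, and let $C_v$ consist of the vertex $v$ and its incident edges. Give $C_s$ and $C_t$ to one firm, and give every other $C_v$ its own firm. The conflict graph is $\Gamma+st$, and $st$ is the only switch. It is exposed exactly when the required path exists.
\end{proof}

\section{Pareto Optimality}

A matching is \emph{Pareto optimal} if no matching makes some agent better off and none worse off. \citet{irsg} show that, without ties, stable matchings are Pareto optimal among stable matchings. A standard argument \citep[see][]{ee} turns Theorem~\ref{thm:odd} into an existence statement that permits ties and compares with all matchings.

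\begin{corollary}
Under OA, and in particular under ES and TA, some stable matching is Pareto optimal.
\end{corollary}

\begin{proof}
Choose a stable matching $\mu$ maximizing $\sum_i\pi_i(\mu)$. If $\mu'$ Pareto dominates $\mu$, then any allocation blocking $\mu'$ also blocks $\mu$. So $\mu'$ is stable and has a larger sum, a contradiction.
\end{proof}

\section*{Conclusion}

We have identified the structures on which alignment among workers alone guarantees a stable matching against arbitrary firms. They are exactly those in which no switch lies on an odd conflict cycle. Odd Alignment extends this guarantee to many instances without TA. Under ES and TA, the search is polynomial for explicit lists with boundedly many switching firms and PPAD-hard in general.

Two computational questions remain open. We have not shown that the search under ES and TA belongs to PPAD, and we do not know whether it is fixed-parameter tractable in the number of switching firms.

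\appendix

\section{Appendix: Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}

\begin{proof}
Fix $a$ and $z$, and suppose that the lemma fails for some matching. Among all such matchings, choose $\mu$ so that the set $Y$ of neighbors of $z$ in $\mu$ is as small as possible. Put $X=\mu\cup\{z\}$. Then $a(X)>1$, the edges of $G$ inside $X$ are exactly those between $z$ and $Y$, and none of them is exposed. The set $Y$ is nonempty, since otherwise $X$ would be a matching with $a(X)>1$.

\emph{A second matching.}
If some member of $Y$ belongs to the firm of $z$, let $i$ be that firm. Otherwise let $i$ be any agent shared by $z$ and a member of $Y$. In both cases there is $y\in Y$ with $y,z\in\mc A_i$.

There is a matching $\mu'$ with
\[
a(\mu')=1,\qquad \mu'\cap\mc A_i=\emptyset .
\]
If there were none, every vertex of the facet defined by $a$ would satisfy $\one_{\mc A_i}\cdot p=1$. A facet of a full-dimensional polytope lies in only one hyperplane, so we would have $a=\one_{\mc A_i}$, although $a$ is composite. Note that $y,z\notin\mu'$.

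Let $B$ be the bipartite graph with sides $X\setminus\mu'$ and $\mu'\setminus X$, whose edges are the edges of $G$ between the two sides. Let $Q$ be the vertex set of the component of $B$ containing $z$.

\emph{The component $Q$ avoids $Y$.}
Otherwise, take a shortest path $z=v_0,v_1,\dots,v_\ell$ in $B$ from $z$ to $Y$. Both ends lie in $X\setminus\mu'$, so $\ell$ is even and $\ell\ge2$. The edge $v_\ell z$ closes the path into an odd cycle of $G$.

This cycle is chordless. A chord between the two sides would be an edge of $B$ and would shorten the path. There are no edges inside $\mu'$. A chord inside $X$ would join $z$ to an interior vertex of the path that lies in $Y$, and there is no such vertex.

The cycle also involves two firms. If $i$ is the firm of $z$, then $v_1\in\mu'$ belongs to another firm. If $i$ is not the firm of $z$, then $v_\ell\in Y$ belongs to another firm, by the choice of $i$. Thus $zv_\ell$ is exposed, a contradiction.

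\emph{The exchange.}
Define
\[
X'=(X\setminus Q)\cup(\mu'\cap Q),\qquad X''=(\mu'\setminus Q)\cup(X\cap Q).
\]
Then $\one_{X'}+\one_{X''}=\one_X+\one_{\mu'}$, and $z\in X''$.

The set $X'$ is a matching. Its two parts are subsets of $\mu$ and of $\mu'$. If $x\in X\setminus Q$ were adjacent to $x'\in\mu'\cap Q$, then $x\notin\mu'$, so $xx'$ would be an edge of $B$ leaving $Q$. Hence $a(X')\le1$, and
\[
a(X'')=a(X)+a(\mu')-a(X')>1 .
\]

Now consider the edges inside $X''$. There are none inside $\mu'\setminus Q$. There are none inside $X\cap Q$, because $Q\cap Y=\emptyset$. Suppose that $x'\in\mu'\setminus Q$ is adjacent to $x\in X\cap Q$. This edge is not in $B$, so $x'\in X\cap\mu'$ and the edge lies inside $X$. Since $z\notin\mu'$, it follows that $x=z$ and $x'\in Y\cap\mu'$.

Therefore $\mu''=X''\setminus\{z\}$ is a matching, $a(\mu'')+a(z)>1$, and all neighbors of $z$ in $\mu''$ lie in $Y\cap\mu'\subseteq Y\setminus\{y\}$. None of the corresponding edges is exposed. This contradicts the choice of $\mu$.
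\end{proof}

\section{Appendix: Proof of Proposition~\ref{prop:regions}}\label{app:regions}

\begin{proof}
The switches are exactly the edges of $G$ between different regions. Suppose that an odd conflict cycle $Z$ contains a switch $xy$. If $Z$ is a triangle, its third allocation lies in a different region from $x$ or from $y$. It then belongs to the same firm as both, which is impossible. So $Z$ has length at least five, and each firm has at most two allocations on $Z$.

The switches on $Z$ are thus vertex-disjoint and belong to distinct firms. Deleting them splits $Z$ into paths, each having at least one edge and lying in one region. Following $Z$, we obtain a closed walk in the service graph that alternates between these regions and the firms of the switches. The walk repeats no edge, so each of its regions lies on a cycle and is exclusive. Since $Z$ contains no triangle, each path has exactly one edge. Hence $Z$ alternates between switches and other edges, and its length is even, a contradiction.
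\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:ppad}}\label{app:ppad}

We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \citep{dfhm}. An instance consists of nodes and gates. The three nodes of a gate are distinct, and each node is an output of exactly one gate. The task is to give the nodes values in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item A \textsc{Nor} gate has inputs $p,q$ and output $r$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A \textsc{Purify} gate has input $p$ and outputs $q,r$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

We first build a digraph $D$ and then turn it into a market. A \emph{kernel} of $D$ is a set $K$ such that a vertex is in $K$ if and only if none of its in-neighbors is. Given a kernel, we identify each vertex with its indicator. Each vertex $y$ then satisfies $y=\prod_{x\to y}(1-x)$.

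\paragraph{Links.}
A \emph{negative link} from $x$ to $y$ is a directed path of length three, and a \emph{positive link} is one of length four. The interior vertices are new and have no other arcs. A negative link contributes the factor $1-x$ to the product for $y$, and a positive link contributes the factor $x$.

\paragraph{The tie-breaking gadget.}
The gadget has a vertex $c$ and, for $j=1,2$, vertices $s_j,t_j,b_j,d_j,e_j$, with the arcs
\[
t_j\to b_j\to d_j\to e_j\to t_j,\qquad t_j\to s_j\to b_j,\qquad e_j\to c\to t_j .
\]
One link enters each $s_j$, contributing a factor $\alpha_j$, and one link leaves each $t_j$. No other link touches the gadget. In a kernel, $s_j=\alpha_j(1-t_j)$, and therefore
\[
e_j=b_j=(1-t_j)(1-\alpha_j),\qquad c=(1-e_1)(1-e_2),\qquad t_j=(1-e_j)(1-c).
\]
Write $\alpha=(\alpha_1,\alpha_2)$ and $t=(t_1,t_2)$. These equations have three consequences.
\begin{enumerate}
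\item[(G1)] $t\ne(1,1)$. Otherwise $e_1=e_2=0$, so $c=1$ and $t=(0,0)$.
\item[(G2)] If $\alpha=(1,1)$, then $t=(0,0)$. Here again $e_1=e_2=0$ and $c=1$.
\item[(G3)] If $\alpha_1\ne\alpha_2$, then $t=\alpha$. By symmetry, let $\alpha=(1,0)$. Then $e_1=0$, $e_2=1-t_2$, and $c=t_2$. Hence $t_2=t_2(1-t_2)=0$, and $t_1=1$.
\end{enumerate}

\paragraph{The gates.}
Each circuit node $p$ has two \emph{rail} vertices $p^1,p^2$. We decode $(p^1,p^2)=(1,0)$ as $1$, $(0,1)$ as $0$, and the other two pairs as $\bot$.

For a \textsc{Nor} gate, add positive links from $p^2$ and $q^2$ to $r^1$. Add a new vertex $h$, negative links from $p^1$ and $q^1$ to $h$, and a negative link from $h$ to $r^2$. Then $r^1=p^2q^2$ and $r^2=\max(p^1,q^1)$, so the rule of the gate holds.

For a \textsc{Purify} gate, take two gadgets, one of them primed. For $j=1,2$, add a positive link from $p^j$ to $s_j$ and a negative link from $p^j$ to $s'_j$. Add negative links from $t_2$ to $q^1$ and from $t_1$ to $r^2$. Add positive links from $t'_1$ to $q^2$ and from $t'_2$ to $r^1$. Then $\alpha=(p^1,p^2)$, $\alpha'=(1-p^1,1-p^2)$, and
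\[
(q^1,q^2)=(1-t_2,\;t'_1),\qquad (r^1,r^2)=(t'_2,\;1-t_1).
\]
If $p^1\ne p^2$, then (G3) shows that both outputs equal $(p^1,p^2)$. If $p^1=p^2=1$, then (G2) gives the outputs $(1,t'_1)$ and $(t'_2,1)$. If $p^1=p^2=0$, then (G2) for the primed gadget gives the outputs $(1-t_2,0)$ and $(0,1-t_1)$. In each of the last two cases, (G1) shows that some output decodes to $0$ or $1$.

Thus every kernel of $D$ decodes to a solution of the circuit.

\paragraph{The market.}
The \emph{firm arcs} are the second arc of each link and the arcs $b_j\to d_j$ of each gadget. They are pairwise vertex-disjoint. All other arcs are \emph{worker arcs}, and every vertex is incident with at least one.

The worker arcs contain no directed cycle. A directed cycle that uses part of a link uses all of it, including its firm arc. Inside a gadget, every worker arc goes forward in the order
\[
d_1,\ d_2,\ e_1,\ e_2,\ c,\ t_1,\ t_2,\ s_1,\ s_2,\ b_1,\ b_2 .
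\]
So we can choose a positive integer function $g$ on the vertices that strictly decreases along worker arcs.

Take the worker arcs as workers. Each vertex becomes an allocation whose coalition consists of its incident worker arcs. Each firm arc becomes a firm that owns the allocations at its two ends, with utility $2$ for the tail and $1$ for the head. Each remaining vertex has its own firm, with utility $1$. All workers use the utility $g$, so TA holds. Each firm has at most two coalitions, and each worker belongs to exactly two allocations.

The conflict graph is the underlying graph of $D$, and the switches are the firm arcs. Adjacent allocations have exactly one common agent, and $x\rhd y$ holds exactly when $x\to y$. By \eqref{eq:block}, the stable matchings are the kernels of $D$.

\paragraph{Verification of ES.}
Give the rails color $0$ and the vertices $h$ color $1$. In an unprimed gadget, give $s_j,d_j,c$ color $0$ and $t_j,b_j,e_j$ color $1$. Reverse these colors in a primed gadget. Positive links join equal colors and negative links join different colors, so the colors extend alternately along all links. The only edges with equally colored ends are then $t_jb_j$ and $t_je_j$ in each gadget. Every odd cycle uses one of them.

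Consider a chordless cycle through $t_jb_j$. The other neighbor of $b_j$ on the cycle is $s_j$ or $d_j$. In the first case the cycle is the triangle $t_jb_js_j$. In the second case it continues to $e_j$, which is adjacent to $t_j$, so it is the even cycle $t_jb_jd_je_j$. In the same way, a chordless cycle through $t_je_j$ is either the triangle $t_je_jc$ or this even cycle.

The only chordless odd cycles are therefore these triangles, and none of them contains a firm arc. Hence ES holds. The construction takes polynomial time, and every stable matching yields a solution of the circuit. \qed

\end{document}
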